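# Twice–universal quantum denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study twice–universal denoising when the clean signal is an arbitrary, possibly entangled, state of $n$ finite-dimensional quantum systems, and one copy of it is received through a known memoryless channel. A denoiser is a measurement that estimates, at each position, the error that occurred or the classical symbol that was sent. Different denoisers cannot in general be run on the same copy. We show that nevertheless, for every regular channel (a class containing all invertible channels of full Kraus rank), any list of denoisers can be replaced by a single one whose expected per-symbol loss exceeds that of the $j$-th by $O(\sqrt{\ln(j+1)}\,n^{-1/4})$, for all $j$ and all clean states. Thus $\exp(o(\sqrt n))$ arbitrary denoisers can be tracked, though we give no efficient method. For depolarizing noise of rate $0<p\le0.18$ and Hamming loss, this range is the best possible. For finite families of window measurements we give an explicit denoiser with a smaller regret.

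The answer changes if the clean state itself must be restored. For depolarizing noise of rate $0<p\le 0.09$ and any $\epsilon>0$, we exhibit a constant number of decodable codes whose errors a single measurement locates, but for which no single channel achieves a worst-case residual error rate below $p-\epsilon$. Consequently, even two restoring channels cannot always be tracked.

**Keywords:** Universal denoising, twice–universality, quantum error correction, recovery maps.

## 1 Introduction

A universal denoiser observes an unknown sequence through a known memoryless channel and performs almost as well as the best member of a reference class. The DUDE [2] does so for sliding window denoisers of a given order $k$. Ordentlich, Viswanathan and Weinberger [1] asked for a denoiser that handles all orders at once, in analogy with twice–universal compression [3]. Their scheme estimates the loss of a DUDE-like denoiser of each order $k\le k_n$ and applies the apparent winner. For invertible channels with positive entries, it pays a penalty of order $(k_n+1)^{5/4}n^{-1/4}$.

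In compression the corresponding principle needs no structure at all, since any countable family of codes can be mixed. Ordentlich [4] took a step toward such a principle for denoising. He showed that, on the binary symmetric channel, two arbitrary denoisers can be combined with vanishing excess loss. In particular, if two codes can each be decoded, then their union can be decoded with vanishing bit-error rate.

These schemes evaluate every candidate on the noisy data, and they do so many times. This paper asks whether twice–universality depends on that possibility. We let the signal be a quantum state, of which only one noisy copy exists. The candidates are then measurements, and trying one of them may destroy what another needs. There is no independent validation sample, and the clean state may be entangled across all positions.

The question has two forms. One may wish to *locate* the errors, or to *remove* them. For a classical additive channel these tasks coincide, because an estimate of the noise can be subtracted. We show that for quantum states they have opposite answers.

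For locating errors, and for estimating a classical sequence from quantum outputs, the mixing principle holds on all regular channels (Theorem 1). Nothing is assumed about the candidates or the clean state. For depolarizing noise of rate at most $0.18$, the resulting limit of $\exp(o(\sqrt n))$ candidates is sharp (Theorem 2). We also construct a counterpart of the DUDE for finite families of window measurements (Theorem 3), and combine the two constructions into a twice–universal denoiser (Corollary 4).

For removing errors, the principle fails. Under depolarizing noise of rate at most $0.09$, a receiver who knows the code only up to a constant number of possibilities may be unable to do appreciably better than leaving the state alone (Theorem 5).

We know of no earlier results of this kind for quantum states. The closest work on selection is that of Chen, O'Donnell, Pelecanos and Wright [5, Appendix A], who use a minimax argument to choose a nearly best observable from many independent copies of a state. Our proof also begins with the minimax theorem. Its main tool is the universal recovery map of Junge, Renner, Sutter, Wilde and Winter [6], which strengthens a theorem of Fawzi and Renner [7]. Universal quantum decoding has been studied for a known code and a family of noise channels (see, e.g., [8]), whereas here the noise is known and the code is not. Our impossibility result uses errors controlled by the encoded state. Ben-Aroya and Ta-Shma [9] showed that such errors rule out perfect correction. We use them to rule out any appreciable reduction of the noise.

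Section 2 sets up the model and Section 3 states the results. Section 4 reduces the problem to simulating side information, and Section 5 analyzes a device that does so. Theorems 1 and 2 are proved in Section 6. Window denoisers are treated in Section 7, and restoration in Section 8.

## 2 Notation and Preliminaries

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\diamond$ for the operator, trace and diamond norms, and $\preceq$ for the semidefinite order. A superscript $(i)$ means that an operator or map acts at position $i$.

The channel $\mathcal N$, from a system $\mathsf A$ to a system $\mathsf B$, is given together with a decomposition
$$\mathcal N=\sum_{x\in\mathcal X}\mathcal N_x$$
into finitely many completely positive maps. We call $x$ the *hidden symbol*. The clean state $\psi$ is any density operator on $\mathsf A^{\otimes n}$. The hidden sequence equals $x^n$ with probability $\operatorname{tr}(\mathcal N_{x_1}\otimes\cdots\otimes\mathcal N_{x_n})(\psi)$. The receiver holds the corresponding output state but does not see $x^n$. Two cases are of main interest.

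* **Pauli noise.** Here $\mathcal N_x(\rho)=P(x)\sigma_x\rho\sigma_x$, where $x\in\mathbb F_2^2$ labels the four Pauli matrices, so $x^n$ is the error pattern. *Depolarizing noise of rate $p$* has $P(0)=1-p$ and $P(x)=p/3$ otherwise.
* **Classical input.** Here $\mathcal N_x(\rho)=\langle x|\rho|x\rangle\rho_x$ for given states $\rho_x$, and $\psi=|x^n\rangle\langle x^n|$ is an individual clean sequence. Diagonal states $\rho_x$ give the setting of [1].

Fix a finite alphabet $\hat{\mathcal X}$ and a loss function $\Lambda:\mathcal X\times\hat{\mathcal X}\to[0,1]$. An *$n$-block denoiser* is a measurement (POVM) $M=\{M(\hat x^n)\}$ on $\mathsf B^{\otimes n}$ with outcomes in $\hat{\mathcal X}^n$. Put
$$O_{i,x}(M)=\sum_{\hat x^n}\Lambda(x,\hat x_i)M(\hat x^n),\qquad \mathcal N^{i,x}=\mathcal N^{\otimes(i-1)}\otimes\mathcal N_x\otimes\mathcal N^{\otimes(n-i)}.$$
Then $0\preceq O_{i,x}(M)\preceq I$, and the expected normalized loss is
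$$L(M,\psi)=\frac1n\sum_{i=1}^n\sum_{x\in\mathcal X}\operatorname{tr}\big[O_{i,x}(M)\,\mathcal N^{i,x}(\psi)\big].\tag{1}$$
The minimax regret for $N$ arbitrary candidates is
$$R_n(N)=\sup_{M_1,\dots,M_N}\ \min_M\ \max_{j,\psi}\ \big[L(M,\psi)-L(M_j,\psi)\big].$$

The channel is *invertible* if there are Hermiticity-preserving linear maps $\Phi_x$ with $\mathcal N_x=\Phi_x\circ\mathcal N$. This holds, for instance, if $\mathcal N$ is injective. For such a channel we set $a=\sum_x\|\Phi_x\|_\diamond$, and note that $a\ge1$.

Let $\mathcal K$ be the linear span of the Kraus operators of $\mathcal N$. The channel is *regular* if there are finitely many operators $T_u$ on $\mathsf B$, and real numbers $c_{x,u}$, such that
$$T_u\mathcal K\subseteq\mathcal K,\qquad \mathcal N_x(\cdot)=\sum_u c_{x,u}\,T_u\,\mathcal N(\cdot)\,T_u^\dagger .\tag{2}$$
Regular channels are invertible. Conversely, an invertible channel is regular if it has *full Kraus rank*, meaning that $\mathcal K$ contains every operator from $\mathsf A$ to $\mathsf B$. Indeed, diagonalizing the Choi matrix of $\Phi_x$ expresses it as a real combination of maps $T(\cdot)T^\dagger$. The following channels are therefore regular:

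* depolarizing noise with $0<p<3/4$;
* classical input with positive definite, linearly independent states $\rho_x$, which includes the channels considered in [1].

Classical input with pure states $\rho_x=|\phi_x\rangle\langle\phi_x|$ is also regular if the vectors $\phi_x$ are linearly independent. In that case, choose $T_x$ with $T_x\phi_y=\delta_{xy}\phi_x$.

We shall assume that $\mathcal N(I)$ is positive definite. This loses no generality, since $\mathsf B$ can be replaced by the support of $\mathcal N(I)$, which every $T_u$ preserves.

Finally, we define restoration for Pauli noise. For $v\in(\mathbb F_2^2)^n$, let $\sigma_v$ be the corresponding tensor product of Pauli matrices, and let $|v|$ be the number of its nonzero entries. For a unit vector $\psi$, let $Q_t(\psi)$ be the projector onto $\operatorname{span}\{\sigma_v\psi:|v|\le t\}$. A *restorer* is a channel $\mathcal D$ on $n$ qubits, and its *residual error rate* is
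$$L^{\rm res}(\mathcal D,\psi)=\frac1n\sum_{t=0}^{n-1}\operatorname{tr}\Big[\big(I-Q_t(\psi)\big)\,\mathcal D\big(\mathcal N^{\otimes n}(|\psi\rangle\langle\psi|)\big)\Big].$$
For a computational basis vector $\psi$, this is the Hamming loss. Under depolarizing noise of rate $p$, the identity channel has $L^{\rm res}\le p$. We define $R_n^{\rm res}(N)$ like $R_n(N)$, with restorers in place of denoisers and with pure clean states.

## 3 Twice–universality: definition and main results

Our first result is the mixing principle.

**Theorem 1.** *For every regular channel there is a constant $C$ with the following property. For every $n$ and every finite or infinite list $M_1,M_2,\dots$ of $n$-block denoisers, there is an $n$-block denoiser $M_U$ such that, for all $j$ and all clean states $\psi$,*
$$L(M_U,\psi)\le L(M_j,\psi)+C\,\frac{\sqrt{\ln(j+1)}}{n^{1/4}}.$$

If the candidates carry weights $w_j$ summing to one, we may list them by decreasing weight, so that $j\le1/w_j$. The penalty is then governed by the description length $\ln(1/w_j)$, as in compression. For example, one denoiser is asymptotically as good as every measurement circuit that has a description of $o(\sqrt n)$ bits.

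The theorem also gives a quantum form of the decoder for a union of codes in [4]. Suppose that $\exp(o(\sqrt n))$ codes each admit a measurement that finds the error pattern with uniformly vanishing symbol error rate. Then a single measurement does so for all of them.

The scale $\sqrt n$ cannot be improved in general.

**Theorem 2.** *For depolarizing noise of rate $0<p\le0.18$ and Hamming loss, there is $c>0$ such that, for all sufficiently large $n$ and all $N\ge2$,*
$$R_n(N)\ge c\,\min\Big\{1,\frac{\ln N}{\sqrt n}\Big\}.$$
*Hence, for these channels, $R_n(N_n)\to0$ if and only if $\ln N_n=o(\sqrt n)$.*

Many more candidates can be tracked if they are local. We call $M$ a *window denoiser of order $k$* if, for each $i$, the marginal measurement producing $\hat x_i$ acts only on positions $i-k,\dots,i+k$. An example is a nearest-neighbor circuit of depth $k$ followed by single-position measurements.

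**Theorem 3.** *For every invertible channel and any window denoisers $M_1,\dots,M_N$ of order $k$, there is an explicit denoiser $M$ such that, for all $j$ and $\psi$,*
$$L(M,\psi)\le L(M_j,\psi)+8a\sqrt{\frac{(2k+1)\ln N}{n}}.$$

For the class of all classical sliding window denoisers of order $k$, this bound has order $\sqrt{(k+1)|\mathcal X|^{2k}/n}$, as does the regret bound of the DUDE. Our benchmark is the smallest expected loss. The stronger benchmark of [1], the expectation of the smallest realized loss, is not defined for measurements that cannot be performed jointly.

For each $k\ge0$, let $\mathcal S_k$ be a finite family of window denoisers of order $k$. Following [1], we call $M$ *twice–universal with penalty $\epsilon(k,n)$* if, for all $k$ and $\psi$,
$$L(M,\psi)-\min_{M'\in\mathcal S_k}L(M',\psi)\le 8a\sqrt{\frac{(2k+1)\ln|\mathcal S_k|}{n}}+\epsilon(k,n).$$

**Corollary 4.** *For every regular channel and any such families, there is a twice–universal denoiser with penalty $C\sqrt{\ln(k+2)}\,n^{-1/4}$.*

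*Proof.* Apply Theorem 3 to each $\mathcal S_k$, and then Theorem 1 to the resulting list. □

No maximal order has to be chosen in advance. We now turn to restoration.

**Theorem 5.** *Consider depolarizing noise of rate $0<p\le0.09$, and fix $0<\epsilon<p$ and an integer $m\ge1$. For all sufficiently large $n$, there are $4^m$ subspaces $\mathcal C_J$ of $n$ qubits with the following properties.*

1. *Each $\mathcal C_J$ has a restorer $\mathcal D_J$ that exactly corrects all Pauli errors of weight at most $0.091n$.*
2. *A single measurement identifies every such error with at most $m$ wrong positions, for every clean state in every $\mathcal C_J$.*
3. *For every restorer $\mathcal D$, there are $J$ and a unit vector $\psi\in\mathcal C_J$ such that*
$$\operatorname{tr}\Big[Q_{(p-\epsilon)n}(\psi)\,\mathcal D\big(\mathcal N^{\otimes n}(|\psi\rangle\langle\psi|)\big)\Big]\le 2\exp(-\epsilon^2m/4)+\binom nm^{-1}.\tag{3}$$

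**Corollary 6.** *For depolarizing noise of rate $0<p\le0.09$,*
$$\lim_{N\to\infty}\liminf_{n\to\infty}R^{\rm res}_n(N)\ge p\qquad\text{and}\qquad\liminf_{n\to\infty}R_n^{\rm res}(2)>0 .$$

*Proof.* By property 1 and the law of large numbers, $L^{\rm res}(\mathcal D_J,\psi)\to0$ uniformly over $\psi\in\mathcal C_J$. Since $Q_t$ increases with $t$, property 3 gives
$$\liminf_n R_n^{\rm res}(4^m)\ge(p-\epsilon)\big(1-2\exp(-\epsilon^2m/4)\big).$$
Letting $m\to\infty$ and then $\epsilon\to0$ proves the first claim. Combining the candidates in pairs along a binary tree shows that $R_n^{\rm res}(4^m)\le2m\,R_n^{\rm res}(2)$, which proves the second. □

## 4 Side information and twice–universal denoising

In [1], twice–universality is derived from accurate loss estimates. Here we derive it from a different property: a receiver who is not told which candidate to use can simulate being told.

An *ensemble* consists of probabilities $\pi_j$ and clean states $\psi_j$, for $1\le j\le N$. We call it *faithful* if every $\pi_j\psi_j$ is positive definite. For a block-diagonal operator $\omega=\bigoplus_j\omega_j$, with blocks acting on $\mathsf B^{\otimes n}$, write $\bar\omega=\sum_j\omega_j$. Define
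$$\tau_j=\pi_j\mathcal N^{\otimes n}(\psi_j),\qquad\tau=\bigoplus_j\tau_j,\qquad\tau^{i,x}=\bigoplus_j\pi_j\mathcal N^{i,x}(\psi_j).$$
Thus $\tau$ is the state of a receiver who knows $j$, and $\bar\tau$ is the state of one who does not.

A *selector* is a channel $\mathcal R(\cdot)=\bigoplus_j\mathcal R_j(\cdot)$, where each $\mathcal R_j$ is a completely positive map on $\mathsf B^{\otimes n}$. It outputs an index together with a possibly disturbed state.

**Lemma 7.** *Suppose that every faithful ensemble of size $N$ admits a selector $\mathcal R$ with*
$$\frac1{2n}\sum_{i,x}\big\|\tau^{i,x}-\mathcal R(\bar\tau^{i,x})\big\|_1\le\alpha .\tag{4}$$
*Then $R_n(N)\le\alpha$.*

*Proof.* Fix the candidates $M_1,\dots,M_N$. The quantity
$$\sum_j\pi_j\big[L(M,\psi_j)-L(M_j,\psi_j)\big]\tag{5}$$
is affine in $M$ and linear in the tuple $(\pi_j\psi_j)_j$. Both range over compact convex sets. For fixed $M$, its maximum over ensembles is $\max_{j,\psi}[L(M,\psi)-L(M_j,\psi)]$. By the minimax theorem, it suffices to find, for each ensemble, a denoiser $M$ that makes (5) at most $\alpha$. By continuity, we may assume that the ensemble is faithful.

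Let $M$ apply $\mathcal R$ and then the candidate whose index was output. Put $O_{i,x}=\bigoplus_jO_{i,x}(M_j)$. By (1), the quantity (5) equals
$$\frac1n\sum_{i,x}\operatorname{tr}\Big[O_{i,x}\big(\mathcal R(\bar\tau^{i,x})-\tau^{i,x}\big)\Big].$$
Each difference is Hermitian and traceless, and $0\preceq O_{i,x}\preceq I$. The sum is therefore bounded by the left side of (4). □

## 5 A selector and its properties

Throughout this section the channel is regular and the ensemble is faithful, so every $\tau_j$ is positive definite. We use the averaged rotated Petz map
$$\mathcal R_j(X)=\int_{\mathbb R}A_{j,t}\,X\,A_{j,t}^\dagger\ \frac{\pi\,dt}{2(\cosh\pi t+1)},\qquad A_{j,t}=\tau_j^{(1-\mathrm it)/2}\,\bar\tau^{(-1+\mathrm it)/2}.\tag{6}$$
It is trace preserving because $\sum_jA_{j,t}^\dagger A_{j,t}=I$.

### 5.1 Universality

The following is [6, Theorem 2.1 and Remark 2.2], applied to the reference state $\tau$ and the partial trace over the index. We write $D$ for the quantum relative entropy.

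**Lemma 8.** ([6]) *For every block-diagonal density operator $\omega$,*
$$D(\omega\|\tau)-D(\bar\omega\|\bar\tau)\ge-2\ln\Big\|\sqrt\omega\sqrt{\mathcal R(\bar\omega)}\Big\|_1 .$$

For block-diagonal $\omega\succeq0$, define
$$H(\omega)=-\operatorname{tr}\omega\ln\omega+\operatorname{tr}\bar\omega\ln\bar\omega,\qquad K=\bigoplus_jK_j,\qquad K_j=\ln\bar\tau-\ln\tau_j,$$
and define the *gap*
$$\Delta(\omega)=\operatorname{tr}(\omega K)-H(\omega).$$
When $\omega$ has unit trace, $H(\omega)$ is the conditional entropy of the index given the quantum system, and $\Delta(\omega)$ is the left side in Lemma 8. Both functions are homogeneous of degree one. Moreover, $\Delta\ge0$ and $\Delta(\tau)=0$.

Let $F$ denote the fidelity appearing in Lemma 8. We have $-2\ln F\ge1-F^2$, and the Fuchs–van de Graaf inequality bounds the trace norm of the difference by $2\sqrt{1-F^2}$. By homogeneity, every block-diagonal $\omega\succeq0$ therefore satisfies
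$$\|\omega-\mathcal R(\bar\omega)\|_1\le2\sqrt{\operatorname{tr}(\omega)\,\Delta(\omega)} .\tag{7}$$

### 5.2 Local gaps

We shall apply (7) to the operators
$$\omega_{i,u}=T_u^{(i)}\,\tau\,T_u^{(i)\dagger}.$$
The next lemma bounds their gaps by a derivative in the direction of additional noise. The same idea underlies the area theorem of coding theory [10]. Let
$$T=\sum_uT_u^\dagger T_u,\qquad\mathcal L(X)=\sum_uT_uXT_u^\dagger-\tfrac12(TX+XT).$$

**Lemma 9.** *For every $i$,*
$$\sum_u\Delta(\omega_{i,u})\le\operatorname{tr}\big[\mathcal L^{(i)}(\tau)K\big].$$

*Proof.* For small $t>0$, apply at position $i$ the instrument with Kraus operators $\sqrt t\,T_u$ and $(I-tT)^{1/2}$, recording its outcome. The unnormalized output states are $t\omega_{i,u}$ and
$$\omega_0=\tau-\tfrac t2\big(T^{(i)}\tau+\tau T^{(i)}\big)+O(t^2).$$
Conditional entropy cannot decrease when a channel is applied to the conditioning system. Hence
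$$H(\omega_0)+t\sum_uH(\omega_{i,u})\ge H(\tau)=\operatorname{tr}(\tau K).$$
It follows that
$$\Delta(\omega_0)+t\sum_u\Delta(\omega_{i,u})\le\operatorname{tr}\Big[\Big(\omega_0+t\sum_u\omega_{i,u}-\tau\Big)K\Big]=t\operatorname{tr}\big[\mathcal L^{(i)}(\tau)K\big]+O(t^2).$$
Discard the nonnegative term $\Delta(\omega_0)$, divide by $t$, and let $t\to0$. □

### 5.3 Cancellation across positions

Summing Lemma 9 over $i$ produces $n$ terms. We show that their sum has order only $\sqrt n$, however entangled the clean states are. The first step is a moment bound, for which we use the distribution introduced by Nussbaum and Szkoła [11].

**Lemma 10.** $\operatorname{tr}(\tau K^2)\le\ln^2(N+4)$.

*Proof.* Write the spectral decompositions
$$\tau_j=\sum_r\lambda_{jr}|v_{jr}\rangle\langle v_{jr}|,\qquad\bar\tau=\sum_s\mu_s|w_s\rangle\langle w_s|.$$
Give the triple $(j,r,s)$ probability $\lambda_{jr}|\langle w_s|v_{jr}\rangle|^2$, and let $Y=\ln(\mu_s/\lambda_{jr})$. Then
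$$\operatorname{tr}(\tau K^2)=\sum_{j,r}\lambda_{jr}\|K_jv_{jr}\|^2=E[Y^2].$$
Furthermore,
$$E[e^Y]=N,\qquad E[e^{-Y}]=\sum_j\operatorname{tr}(\tau_j\bar\tau^{-1}\tau_j)\le\sum_j\operatorname{tr}\tau_j=1,$$
where we used $\bar\tau^{-1}\preceq\tau_j^{-1}$. The function $\ln^2$ is increasing and concave on $[e,\infty)$. By Jensen's inequality,
$$E[Y^2]\le E\big[\ln^2(e+e^{|Y|})\big]\le\ln^2(e+N+1).\qquad\square$$

The second step represents the additional noise by a centered observable on the output and the environment. This device comes from quantum channel estimation [12].

**Lemma 11.** *There is a constant $g$, depending only on the channel, such that*
$$\sum_{i,u}\Delta(\omega_{i,u})\le g\sqrt n\,\ln(N+4).$$

*Proof.* Let $F_b$ be Kraus operators of $\mathcal N$, and let $V=\sum_bF_b\otimes|b\rangle$ be the associated isometry from $\mathsf A$ to $\mathsf B\otimes\mathsf E$. By (2), we can write $T_uF_b=\sum_{b'}t^u_{bb'}F_{b'}$. The operator $\tilde T_u=\sum_{b,b'}t^u_{bb'}|b\rangle\langle b'|$ on $\mathsf E$ then satisfies
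$$(T_u\otimes I)V=(I\otimes\tilde T_u)V.\tag{8}$$
Define
$$G=I\otimes\sum_u\tilde T_u^\dagger\tilde T_u-T\otimes I,\qquad g=\|G\|.$$
By (8), $V^\dagger GV=0$.

Let $\Psi_j=V^{\otimes n}\psi_jV^{\dagger\otimes n}$. Since $K_j$ commutes with operators on the environment, (8) gives
$$\operatorname{tr}\big[T_u^{(i)}\Psi_jT_u^{(i)\dagger}K_j\big]=\operatorname{tr}\big[\Psi_j\,\tilde T_u^{(i)\dagger}\tilde T_u^{(i)}K_j\big].$$
Consequently, with $G_n=\sum_iG^{(i)}$,
$$\sum_i\operatorname{tr}\big[\mathcal L^{(i)}(\tau)K\big]=\sum_j\pi_j\operatorname{Re}\operatorname{tr}[\Psi_jG_nK_j]\le\Big(\sum_j\pi_j\operatorname{tr}\Psi_jG_n^2\Big)^{1/2}\big(\operatorname{tr}\tau K^2\big)^{1/2},$$
by the Cauchy–Schwarz inequality.

For $i\ne i'$, the operator $V^{\dagger\otimes n}G^{(i)}G^{(i')}V^{\otimes n}$ has the tensor factor $V^\dagger GV$, and so vanishes. Thus $\operatorname{tr}\Psi_jG_n^2\le ng^2$ for every $j$. Lemmas 9 and 10 complete the proof. □

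## 6 Construction and proof

### 6.1 Construction

For a finite set of denoisers, define their *combination* to be a denoiser $M$ that minimizes $\max_{j,\psi}[L(M,\psi)-L(M_j,\psi)]$. Since the loss is bilinear, this minimization is a semidefinite program.

Given a finite list of candidates, divide the indices into the groups
$$\mathcal G_\ell=\big\{j:2^{2^\ell}\le j+1<2^{2^{\ell+1}}\big\},\qquad\ell=0,1,\dots,\ell_{\max}.$$
Let $M'_\ell$ be the combination of the candidates in $\mathcal G_\ell$. Set $M''_{\ell_{\max}}=M'_{\ell_{\max}}$. For $\ell<\ell_{\max}$, let $M''_\ell$ be the combination of $M'_\ell$ and $M''_{\ell+1}$. The denoiser of Theorem 1 is $M_U=M_0''$.

### 6.2 Proof of Theorem 1

By (2), we have $\tau^{i,x}=\sum_uc_{x,u}\omega_{i,u}$. Also, $\operatorname{tr}\omega_{i,u}\le\|T_u\|^2$. Put
$$\gamma_u=\|T_u\|\sum_x|c_{x,u}|,\qquad C_0=\max\Big\{1,\Big(g\sum_u\gamma_u^2\Big)^{1/2}\Big\}.$$
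For the selector (6), linearity, (7), the Cauchy–Schwarz inequality and Lemma 11 give
$$\frac1{2n}\sum_{i,x}\big\|\tau^{i,x}-\mathcal R(\bar\tau^{i,x})\big\|_1\le\frac1n\sum_{i,u}\gamma_u\sqrt{\Delta(\omega_{i,u})}\le C_0\frac{\sqrt{\ln(N+4)}}{n^{1/4}}.$$
By Lemma 7,
$$R_n(N)\le C_0\sqrt{\ln(N+4)}\;n^{-1/4}.\tag{9}$$

We take $C=5C_0$. The loss is at most one, so the theorem is trivial for indices with $C\sqrt{\ln(j+1)}\ge n^{1/4}$. We may therefore assume that the list is finite.

Let $j\in\mathcal G_\ell$. Between $M_j$ and $M_U$ there are one combination of $|\mathcal G_\ell|$ denoisers and at most $\ell+1$ combinations of two. By (9),
$$L(M_U,\psi)-L(M_j,\psi)\le C_0n^{-1/4}\Big[\sqrt{\ln(|\mathcal G_\ell|+4)}+(\ell+1)\sqrt{\ln6}\Big].$$
Now $\ln(|\mathcal G_\ell|+4)\le4\ln(j+1)$, and $\ell+1\le\frac32\,2^{\ell/2}\le\frac32\sqrt{\log_2(j+1)}$. The bracket is thus at most $5\sqrt{\ln(j+1)}$. □

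### 6.3 Proof of Theorem 2

The argument uses random stabilizer codes, as in the hashing method of [13]. Draw $g_1,\dots,g_n\in\mathbb F_2^{2n}$ uniformly among linearly independent tuples whose Pauli operators commute. Let $s_\ell(v)\in\mathbb F_2^\ell$ be the syndrome of $v$ with respect to the first $\ell$ generators. The symplectic group preserves the law of the generators and is transitive on nonzero vectors. Hence, for $v\ne0$,
$$\Pr\{s_\ell(v)=0\}=\frac{2^{2n-\ell}-1}{2^{2n}-1}\le2^{-\ell}.\tag{10}$$
Let $X^n$ be the error pattern. For fixed generators, let $r_\ell$ be the smallest expected normalized Hamming loss in estimating $X^n$ from $s_\ell(X^n)$.

We first show that, for $\ell+b\le n$,
$$R_n(2^b)\ge r_\ell-r_{\ell+b}.\tag{11}$$
For $J\in\mathbb F_2^b$, let $\psi_J$ be the maximally mixed state on the joint eigenspace of the first $\ell+b$ generators with syndrome $(0,J)$. A denoiser that knows $J$ measures these generators and achieves loss $r_{\ell+b}$ on $\psi_J$. The average of the states $\psi_J$ is maximally mixed on an eigenspace of the first $\ell$ generators, and its image under an error $x^n$ depends only on $s_\ell(x^n)$. Every denoiser therefore has average loss at least $r_\ell$, which proves (11).

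Let $h$ and $\varsigma^2$ be the mean and variance of $-\log_2P(X_1)$. Since $0<p\le0.18$, we have $0<h<1$ and $\varsigma>0$. Put
$$\kappa=\varsigma\sqrt{32/p},\qquad\ell_0=\lfloor nh-\kappa\sqrt n\rfloor,\qquad\ell_1=\lceil nh+\kappa\sqrt n\rceil.$$
For large $n$, we have $0\le\ell_0<\ell_1\le n$.

By Chebyshev's inequality, $X^n$ lies in a fixed set of at most $2^{nh+\kappa\sqrt n/2}$ sequences, except with probability $4\varsigma^2/\kappa^2=p/8$. Decoding within this set, and using (10) with a union bound, gives
$$E[r_{\ell_1}]\le p/8+o(1).$$

Next, fix $i$ and condition on $X_i$. After we remove an event of probability at most $p/8$, the sequence $X^n$ has min-entropy at least $\beta=(n-1)h-\kappa\sqrt n/2-1$ bits. The leftover hash lemma [14] states that, for a hash family satisfying (10), the hash of a source of min-entropy $\beta$ is within expected total variation distance $\frac12 2^{(\ell-\beta)/2}$ of uniform. For $\ell=\ell_0$ this bound tends to zero. So, on average over the generators, $(X_i,s_{\ell_0}(X^n))$ is within $p/8+o(1)$ of a pair of independent variables whose first member has law $P$. For such a pair, any estimate of the first member from the second errs with probability at least $p$. Thus
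$$E[r_{\ell_0}]\ge7p/8-o(1).$$

For large $n$, some choice of generators therefore has $r_{\ell_0}-r_{\ell_1}\ge p/2$. Divide the interval from $\ell_0$ to $\ell_1$ into steps of length at most $b=\lfloor\log_2N\rfloor$. By (11) and the monotonicity of $R_n$,
$$R_n(N)\ge\frac{p}{2\lceil(2\kappa\sqrt n+2)/b\rceil}.$$
This gives the stated bound. The last assertion of the theorem follows on combining it with (9). □

### 6.4 Discussion

**Why a universal recovery map?** A classical receiver can reread the data, and so may use a different selection rule at each position. A quantum receiver must perform one operation that serves all $n$ positions. The map (6) depends on $\tau$ alone, and so (7) holds simultaneously for all the operators $\omega_{i,u}$. The other ingredient, Lemma 11, can be viewed as an infinitesimal quantum version of the observation in [4] that changing the noise level by $o(n^{-1/2})$ barely changes the output law.

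**What is not settled.** For fixed $N$, our bounds place $R_n(N)$ between orders $n^{-1/2}$ and $n^{-1/4}$ on the channels of Theorem 2. We do not determine the exponent. The semidefinite program in Section 6.1 has exponential size. We also make no claim about arbitrary candidates on channels that are invertible but not regular.

## 7 Window denoisers

In this section we prove Theorem 3. For any denoiser $M$, define the observable
$$\hat L(M)=\sum_{i,x}\Phi_x^{(i)\dagger}\big(O_{i,x}(M)\big).$$
By (1),
$$nL(M,\psi)=\operatorname{tr}\big[\hat L(M)\,\mathcal N^{\otimes n}(\psi)\big].\tag{12}$$
Thus $\hat L(M)/n$ is the quantum form of the unbiased loss estimator used in [1].

Put $q=2k+1$ and $\hat L_j=\hat L(M_j)$. We have $\hat L_j=\sum_i\lambda_{j,i}$, where $\lambda_{j,i}$ is Hermitian, acts on positions $i-k,\dots,i+k$, and has norm at most $a$.

The observables $\hat L_j$ need not commute, so we cannot measure them all. We instead combine exponential weighting of unbiased risk estimates [15] with the logarithmic-derivative measurement of [16]. For $\eta\ge0$, let
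$$W_j=\exp(-\eta\hat L_j),\qquad Z=\sum_jW_j.$$
For a tuple of operators $O=(O_j)_j$, define
$$\Gamma_\eta(O)=\sum_j\int_0^\infty(Z+s)^{-1}W_j^{1/2}\,O_j\,W_j^{1/2}(Z+s)^{-1}\,ds .$$
Since $\int_0^\infty(Z+s)^{-1}Z(Z+s)^{-1}ds=I$, the operators $M^\eta(\hat x^n)=\Gamma_\eta\big((M_j(\hat x^n))_j\big)$ form a denoiser. Our denoiser $M$ draws $\eta$ uniformly from $[0,\eta_0]$ and applies $M^\eta$, where
$$\eta_0=\frac1{4a}\sqrt{\frac{\ln N}{qn}}.$$
We may assume that $N\ge2$ and $q\ln N\le n$, as the theorem is otherwise trivial. Then $aq\eta_0\le1/4$.

Let $\Gamma_\eta^i$ be defined like $\Gamma_\eta$, but from the observables $\hat L_j'=\sum_{|i'-i|>k}\lambda_{j,i'}$. These act trivially at position $i$.

**Lemma 12.** *If $aq\eta\le1/4$, then*
$$\|\Gamma_\eta(O)-\Gamma^i_\eta(O)\|\le16aq\eta\,\max_j\|O_j\|.$$

*Proof.* We first compare the weights, by a commutator expansion of the kind used in [17]. Consider an $r$-fold nested commutator of one term $\lambda_{j,i'}$ with terms of $\hat L_j'$. Before the $r'$-th commutator is taken, the support lies in an interval of at most $r'q$ positions, and at most $2r'q$ terms meet this interval. The $r$-fold commutator with $\hat L_j'$ therefore has norm at most $a\,r!\,(4aq)^r$.

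The difference $\hat L_j-\hat L_j'$ has at most $q$ terms. Summing the exponential series gives
$$\big\|e^{-s\hat L_j'}(\hat L_j-\hat L_j')e^{s\hat L_j'}\big\|\le2aq\qquad\text{for }0\le s\le\frac1{8aq}.$$
The operator $U_j(s)=e^{-s\hat L_j}e^{s\hat L'_j}$ satisfies
$$\frac{dU_j}{ds}=-U_j(s)\,e^{-s\hat L_j'}(\hat L_j-\hat L_j')e^{s\hat L_j'},\qquad U_j(0)=I.$$
Hence $U=\bigoplus_jU_j(\eta/2)$ satisfies
$$\|U-I\|\le e^{aq\eta}-1\le\delta,\qquad\text{where }\delta=2aq\eta\le\tfrac12.$$

Let $w$ be the column operator with blocks $W_j^{1/2}$. Let $w'$ and $Z'$ be the counterparts of $w$ and $Z$ for the observables $\hat L_j'$. Then $w=Uw'$, $Z=w^\dagger w$ and $Z'=w'^\dagger w'$, so that
$$Z'-Z=w^\dagger\big((U^{-1})^\dagger-U\big)w'.$$
By the resolvent identity,
$$w(Z+s)^{-1}-w'(Z'+s)^{-1}=\Big[U-I+w(Z+s)^{-1}w^\dagger\big((U^{-1})^\dagger-U\big)\Big]\,w'(Z'+s)^{-1}.$$
We have $\|w(Z+s)^{-1}w^\dagger\|\le1$ and $\|U^{-1}-I\|\le2\delta$. The bracket therefore has norm at most $4\delta$.

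Consider the map $\mathcal V$ that sends a vector $v$ to the square-integrable function $s\mapsto w(Z+s)^{-1}v$. It is an isometry, and $\Gamma_\eta(O)=\mathcal V^\dagger(\bigoplus_jO_j)\mathcal V$. The last display shows that $\mathcal V$ differs from its primed counterpart by at most $4\delta$ in norm. The two maps in the lemma thus differ by at most $8\delta\max_j\|O_j\|$. □

*Proof of Theorem 3.* The integral formula for the derivative of the operator logarithm gives
$$\frac d{d\eta}\ln Z=-\Gamma_\eta\big((\hat L_j)_j\big).$$
At $\eta=0$ we have $Z=NI$. At $\eta=\eta_0$ we have $Z\succeq\exp(-\eta_0\hat L_{j^*})$ for every $j^*$. Since the logarithm is operator monotone,
$$\frac1{\eta_0}\int_0^{\eta_0}\Gamma_\eta\big((\hat L_j)_j\big)\,d\eta\preceq\hat L_{j^*}+\frac{\ln N}{\eta_0}I .\tag{13}$$

With $O_{i,x}=(O_{i,x}(M_j))_j$, and with maps applied to tuples entrywise,
$$\hat L(M^\eta)-\Gamma_\eta\big((\hat L_j)_j\big)=\sum_{i,x}\Big[\Phi_x^{(i)\dagger}\Gamma_\eta(O_{i,x})-\Gamma_\eta\big(\Phi_x^{(i)\dagger}O_{i,x}\big)\Big].$$
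The summand vanishes if $\Gamma_\eta$ is replaced by $\Gamma_\eta^i$, because the operators defining $\Gamma^i_\eta$ act trivially at position $i$. By Lemma 12, the sum has norm at most $32na^2q\eta$. Averaging over $\eta$, and using (12) and (13), we obtain
$$L(M,\psi)-L(M_{j^*},\psi)\le\frac{\ln N}{n\eta_0}+16a^2q\eta_0=8a\sqrt{\frac{q\ln N}n}.\qquad\square$$

## 8 Restoring the clean state

It remains to prove Theorem 5. The codes will be copies of one good code, in which each basis vector is displaced on its own small set of positions. A restorer must apply the same correction to all branches of a superposition, or else it destroys their coherence. But in each branch, the unknown displacement hides the noise on the corresponding set.

**The codes.** The number of vectors of weight at most $0.185n$ is at most
$$2^{n(h_2(0.185)+0.185\log_23)}\le2^{0.985n},$$
where $h_2$ is the binary entropy. By (10), for large $n$ there are $\lceil0.99n\rceil$ independent commuting generators under which every nonzero such vector has nonzero syndrome. This is the Gilbert–Varshamov argument of [18].

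Their joint $+1$ eigenspace has dimension at least $2^{0.01n-1}$, which for large $n$ exceeds $\nu=\binom nm$. Choose in it orthonormal vectors $a_S$, indexed by the $m$-element subsets $S$ of the positions. Then
$$\langle a_{S'}|\sigma_v|a_S\rangle=0\qquad\text{whenever }0<|v|\le0.185n .\tag{14}$$

For $J\in(\mathbb F_2^2)^m$, let $w_{S,J}$ be the vector that equals $J$ on $S$, read in increasing order, and is zero elsewhere. Define
$$b_{S,J}=\sigma_{w_{S,J}}a_S,\qquad\mathcal C_J=\operatorname{span}_S\{b_{S,J}\}.$$
We assume that $n$ is large enough that $m\le0.0015n$.

**Properties 1 and 2.** Fix $J$. By (14), the vectors
$$\sigma_rb_{S,J},\qquad|r|\le0.091n,\quad S\text{ arbitrary},\tag{15}$$
are orthonormal. The subspaces $\sigma_r\mathcal C_J$ are thus mutually orthogonal. Measuring which of them is occupied, and undoing $\sigma_r$, proves property 1.

For property 2, measure the generators of the base code. If the error $x$ has weight at most $0.091n$, the outcome is the syndrome of $x+w_{S,J}$ for some $S$. This vector is the only one of weight at most $0.0925n$ with that syndrome. It differs from $x$ in at most $m$ positions.

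**Property 3.** Let $U$ be an isometric extension of $\mathcal D$, let $t=(p-\epsilon)n$, and let $P^n$ be the law of the error. Choose $J$ uniformly, choose independent uniform phases $\theta_S$, and put
$$\psi=\nu^{-1/2}\sum_Se^{\mathrm i\theta_S}b_{S,J}.$$
It suffices to bound the expectation of the left side of (3).

By (15), the vectors $\sigma_r\psi$ with $|r|\le t$ form an orthonormal basis of the range of $Q_t(\psi)$. Define the following vectors in the environment of $\mathcal D$:
$$f^{S'S}_{x,r}=\big(\langle\sigma_rb_{S',J}|\otimes I\big)\,U\sigma_xb_{S,J}.$$
For fixed $J$, the average over the phases of the left side of (3) is
$$\sum_xP^n(x)\sum_{|r|\le t}\bigg(\Big\|\frac1\nu\sum_Sf^{SS}_{x,r}\Big\|^2+\frac1{\nu^2}\sum_{S\ne S'}\big\|f^{S'S}_{x,r}\big\|^2\bigg).\tag{16}$$
By (15) and Bessel's inequality, $\sum_{r,S'}\|f^{S'S}_{x,r}\|^2\le1$ for all $x$ and $S$. The second term in (16) therefore contributes at most $1/\nu$.

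For the first term, define
$$q_S(d\mid y)=\big\|\big(\langle\sigma_{y+d}a_S|\otimes I\big)U\sigma_ya_S\big\|^2\quad\text{if }|y+d|\le t+m,$$
and let $q_S(d\mid y)=0$ otherwise. This is the probability that the restorer applies the correction $d$ in branch $S$. It does not depend on $J$, and (14) gives $\sum_dq_S(d\mid y)\le1$. Hence
$$\mu_{S,J}(x,r)=P^n(x)\,q_S(x+r\mid x+w_{S,J})$$
is a measure of total mass at most one.

Pauli operators multiply up to a phase, so $P^n(x)\|f^{SS}_{x,r}\|^2=\mu_{S,J}(x,r)$ whenever $|r|\le t$. By the triangle inequality, the first term in (16) contributes at most
$$E_{S,S'}\sum_x\sum_{|r|\le t}\sqrt{\mu_{S,J}(x,r)\,\mu_{S',J}(x,r)},\tag{17}$$
where $S$ and $S'$ are independent and uniform.

Let $\mathcal B_S$ be the event that $r$ has more than $(p-\epsilon/2)m$ nonzero entries in $S$. Splitting the sum according to $\mathcal B_S$ and applying the Cauchy–Schwarz inequality bounds (17) by
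$$E_{S,S'}\bigg[\sqrt{\mu_{S',J}\big(\mathcal B_S\cap\{|r|\le t\}\big)}+\sqrt{\mu_{S,J}\big(\mathcal B_S^c\big)}\bigg].\tag{18}$$
We bound the two measures in (18) using Hoeffding's inequality [19]. For independent indicators, and also for sampling without replacement, it bounds the probability of a one-sided deviation of $\epsilon m/2$ in a sum of $m$ terms by $\exp(-\epsilon^2m/2)$.

In the first measure, $S$ is independent of $(S',J)$, and at most a fraction $p-\epsilon$ of the entries of $r$ are nonzero. Averaging over $S$ gives
$$E_S\,\mu_{S',J}\big(\mathcal B_S\cap\{|r|\le t\}\big)\le\exp(-\epsilon^2m/2).$$

For the second measure, fix $S$ and average over $J$. In terms of $x$ and $d=x+r$, the averaged measure is
$$P^n(x)\;E_J\,q_S(d\mid x+w_{S,J}).$$
The last factor does not depend on the entries of $x$ in $S$, because $x+w_{S,J}$ is uniform there. Given $d$ and the entries of $x$ outside $S$, the entries in $S$ are therefore independent with law $P$. Each $r_i=x_i+d_i$ with $i\in S$ is then nonzero with probability $1-P(d_i)\ge p$. Hence
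$$E_J\,\mu_{S,J}(\mathcal B_S^c)\le\exp(-\epsilon^2m/2).$$

By Jensen's inequality, the average of (18) over $J$ is at most $2\exp(-\epsilon^2m/4)$. Adding the contribution $1/\nu$ shows that (3) holds for some choice of $J$ and of the phases. □
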